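# CROSS-VALIDATED KERNEL REGRESSION WITH DEPENDENT IRRELEVANT DISCRETE REGRESSORS

Claude

*Autonomous unpublished manuscript*

We study least squares cross-validation for kernel regression on a fixed set of categorical regressors, with i.i.d. data and positive, finite cell variances. Ouyang, Li, and Racine (2009) showed that irrelevant regressors independent of all other variables are smoothed out with positive probability, and conjectured that conditional independence suffices. We prove the conjecture under an identification condition that is automatic when every cell has positive probability. It is enough that the irrelevant regressors be absent from the conditional mean. The probability of smoothing them all out converges to an explicit Gaussian integral $\alpha\in(0,1)$. Under conditional independence we obtain the sharp bound $\alpha\le\Pr(\chi_1^2\le1)^m$ whenever $m$ irrelevant regressors are pairwise independent given the relevant ones. When every cell has positive probability, we characterize the designs in which the relevant smoothing parameters have order $n^{-1}$ rather than $n^{-1/2}$. We also show that, with irrelevant regressors present, the vector of scaled estimation errors has no Gaussian limit.

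## 1. INTRODUCTION

Kernel smoothing across categories, which goes back to Aitchison and Aitken (1976), is a standard alternative to splitting a sample into cells. Part of its appeal is that cross-validation (CV) can discard a useless regressor by assigning it the largest admissible smoothing parameter. Hall, Li, and Racine (2007) established this for models containing a relevant continuous regressor.

Ouyang, Li, and Racine (2009), henceforth OLR, treated purely discrete regressors. Their main result, Theorem 3.1, assumes that the irrelevant regressors are jointly independent of the response and the relevant regressors. It concludes that the relevant smoothing parameters are $O_p(n^{-1/2})$, and that the irrelevant ones all equal one with a limiting probability bounded below by an unspecified positive constant. OLR conjectured that conditional independence is enough. They also expected the probability to exceed one half when the error is symmetric and independent of the regressors.

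In this paper we reduce the CV criterion to a finite-dimensional Gaussian problem, with the following consequences.

1. Subject to an identification condition, the conclusions of OLR's Theorem 3.1 need no independence assumption, and the limiting probability is identified.
2. Under conditional independence this probability is at most $0.6827$. It is below $0.467$ as soon as two irrelevant regressors are independent given the relevant ones, so the expected bound of one half fails. With dependence it can be arbitrarily small in a $3\times3$ table.
3. When all cells have positive probability, the relevant smoothing parameters are $O_p(n^{-1})$ exactly when the design satisfies an explicit balance condition. This corrects OLR's assertion that the rate $n^{-1/2}$ is always sharp.
4. With irrelevant regressors the estimator has non-Gaussian limits. The normal limit stated in OLR's Theorem 3.2 fails in one of their own simulation designs.

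Li, Ouyang, and Racine (2013) and Feng, Gao, Peng, and Zhang (2017) carried OLR's approach over to varying-coefficient and panel models. To our knowledge, that work neither removes independence nor identifies the probability. Kiefer and Racine (2009) interpreted discrete kernels as Bayesian shrinkage. Heiler and Mareckova (2021) obtained random limiting weights for a different, plug-in shrinkage estimator of cell means.

Several ideas used below have precedents. Our limiting criterion is of the type introduced by Mallows (1973). Shao (1993) showed that leave-one-out CV selects linear models inconsistently, and Zhang and Liu (2019) derived random limits for cross-validated model averaging weights. Boundary probabilities governed by Gaussian quadratic forms appear in Crainiceanu and Ruppert (2004). The special difficulty here is that the bias from smoothing the relevant regressors can be used, without penalty, to fit noise in the irrelevant directions.

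## 2. CROSS-VALIDATION WITH DISCRETE REGRESSORS: THE RELEVANT REGRESSOR CASE

Let
$$Y_i=g(X_i)+u_i,\qquad \mathrm E(u_i\mid X_i)=0,$$
where $X_i$ takes values in the grid $\prod_{s=1}^r\{0,\dots,c_s-1\}$ and $c_s\ge2$. Write $p$ for its probability function and $\mathcal D=\{x:p(x)>0\}$. The design has *full support* if $\mathcal D$ is the whole grid. The distribution of $(X_i,Y_i)$ does not change with $n$.

Put $d_s(x,y)=\mathbf 1(x_s\ne y_s)$ for an unordered regressor and $d_s(x,y)=|x_s-y_s|$ for an ordered one. Binary regressors are counted as unordered. With $0^0=1$, the kernel and estimator of OLR are
$$L_\lambda(x,y)=\prod_{s=1}^r\lambda_s^{d_s(x,y)},\qquad \hat g_\lambda(x)=\frac{\sum_iY_iL_\lambda(x,X_i)}{\sum_iL_\lambda(x,X_i)}.$$
Let $\hat\lambda$ be any measurable minimizer over $[0,1]^r$ of
$$CV(\lambda)=\sum_{i=1}^n\{Y_i-\hat g_{\lambda,-i}(X_i)\}^2,$$
where the subscript $-i$ means that observation $i$ is deleted. Set $\hat g=\hat g_{\hat\lambda}$. These quantities are well defined when each cell of $\mathcal D$ contains at least two observations. We work on that event, whose probability tends to one.

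For functions on $\mathcal D$, let $\langle f,h\rangle=\sum_xp(x)f(x)h(x)$, with norm $\|\cdot\|$. For vectors, $|\cdot|$ is the $\ell_1$ norm. We write $x\sim_sy$ if $d_s(x,y)=1$ and all other components agree.

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d., and $\sigma^2(x)=\mathrm E(u_i^2\mid X_i=x)\in(0,\infty)$ for all $x\in\mathcal D$.

**Assumption 2.** For each $s$ there are $x\sim_sy$ in $\mathcal D$ with $g(x)\ne g(y)$.

Define
$$b_s(x)=\sum_{y\sim_sx}\frac{p(y)}{p(x)}\{g(y)-g(x)\},\qquad a_s=\sum_{x\in\mathcal D}\sigma^2(x)\sum_{y\sim_sx}\frac{p(y)}{p(x)}.\tag{1}$$

**THEOREM 2.1.** *Under Assumptions 1 and 2, the set $\Lambda$ of minimizers of $\|\sum_sv_sb_s\|^2-2a'v$ over $v\in[0,\infty)^r$ is nonempty and compact and does not contain zero. The distance from $n\hat\lambda$ to $\Lambda$ tends to zero in probability.*

Appendix A contains the proof. The rate $O_p(n^{-1})$ is Theorem 2.1 of OLR. The addition here is the nonrandom limit, which we use in Section 4.

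## 3. CROSS-VALIDATION WITH DISCRETE REGRESSORS: THE IRRELEVANT REGRESSOR CASE

Write $x=(\bar x,\tilde x)$, where $\bar x$ contains the first $r_1\ge1$ components and $\tilde x$ the remaining $r_2\ge1$. A *stratum* is the set of cells of $\mathcal D$ sharing a value of $\bar x$. The following replaces Assumption 2.

**Assumption 3.**

(a) On $\mathcal D$, $g(x)=g(\bar x)$.

(b) For each $s\le r_1$ there are $x\sim_sy$ in $\mathcal D$ with $g(x)\ne g(y)$.

(c) No component of $\tilde X$ is a function of $\bar X$.

Conditional independence of $Y$ and $\tilde X$ given $\bar X$ implies (a), but (a) also allows the error distribution to depend on $\tilde X$. Parts (b) and (c) are identification conditions.¹ With full support, Assumption 3 says only that $\bar x$ lists the components on which $g$ depends.

Put $\mu=(\lambda_j)_{j>r_1}$ and define $\hat\mu$ accordingly. Let $\hat t=\sqrt n(\hat\lambda_1,\dots,\hat\lambda_{r_1})$. With $p=0$ off $\mathcal D$, set
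$$(K_\mu f)(x)=\sum_{\tilde y}f(\bar x,\tilde y)\prod_{j>r_1}\mu_j^{d_j(\tilde x,\tilde y)},\qquad \beta_s(x)=\sum_{\bar y\sim_s\bar x}p(\bar y,\tilde x)\{g(\bar y)-g(\bar x)\}.$$
For $z\in\mathbb R^{\mathcal D}$ and $t\in[0,\infty)^{r_1}$, define the following functions on $\mathcal D$:
$$w_\mu=K_\mu p,\qquad H_\mu z=\frac{K_\mu(pz)}{w_\mu},\qquad b_{s,\mu}=\frac{K_\mu\beta_s}{w_\mu},\qquad B_\mu t=\sum_{s\le r_1}t_sb_{s,\mu}.$$
Thus $H_\mu$ smooths within strata, and $B_\mu t$ is the scaled bias from smoothing between them. The limiting criterion is
$$Q(t,\mu;z)=\|z-H_\mu z-B_\mu t\|^2+\pi(\mu),\qquad \pi(\mu)=2\sum_{x\in\mathcal D}\frac{\sigma^2(x)p(x)}{w_\mu(x)}.\tag{2}$$
Let $Z$ have independent coordinates $Z(x)\sim N(0,\sigma^2(x)/p(x))$. Write $\iota=(1,\dots,1)$ and define
$$\mathcal R=\{z:\ Q(t,\mu;z)\ge Q(0,\iota;z)\text{ for all }t\ge0,\ \mu\in[0,1]^{r_2}\},\qquad \alpha=\Pr(Z\in\mathcal R).\tag{3}$$

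We call a design with full support *balanced* if two conditions hold. First, all irrelevant regressors are unordered. Second, for each $\bar x$ and $s\le r_1$, either $\beta_s(\bar x,\cdot)\equiv0$, or both $\beta_s(\bar x,\cdot)$ and $p(\bar x,\cdot)$ are constant. If $\bar X$ and $\tilde X$ are independent, balance means that $\tilde X$ is unordered and uniformly distributed.

**THEOREM 3.1.** *Let Assumptions 1 and 3 hold.*

*(i) $\hat\lambda_s=O_p(n^{-1/2})$ and $\hat\lambda_s\mathbf 1(\hat\mu=\iota)=O_p(n^{-1})$ for $s\le r_1$.*

*(ii) The number $\alpha$ in (3) lies in $(0,1)$, and*
$$\lim_{n\to\infty}\Pr(\hat\lambda_{r_1+1}=\dots=\hat\lambda_r=1)=\alpha.$$

*(iii) Suppose the design has full support. If it is balanced, then $\hat\lambda_s=O_p(n^{-1})$ for all $s\le r_1$. Otherwise, for some $\eta>0$,*
$$\liminf_{n\to\infty}\Pr\Big(\sum_{s\le r_1}\hat\lambda_s>\eta n^{-1/2}\Big)>0.$$

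All results of this section are proved in Appendix B.

### 3.1. The Probability of Smoothing Out

Let $\gamma=\Pr(\chi_1^2\le1)\approx0.6827$. The variance condition in the next theorem holds under conditional independence.

**THEOREM 3.2.** *Let Assumptions 1 and 3 hold, with $\sigma^2(x)$ depending only on $\bar x$.*

*(i) If $m\ge1$ of the irrelevant regressors are pairwise independent given $\bar X$, then $\alpha\le\gamma^m$. In particular, $\alpha\le\gamma$ whatever the dependence. For every $m$, equality holds in a design with $r_2=m$, some cells of probability zero, and standard normal errors independent of $X$.*

*(ii) Let $r_1=r_2=1$, with both regressors unordered and three-valued. Let $Y=\bar X+u$, with $u\sim N(0,1)$ independent of $X$. The infimum of $\alpha$ over designs with full support is zero.*

*(iii) Let $r_2=1$, let $\sigma^2$ be constant, and let $\tilde X$ be independent of $\bar X$. Suppose $\tilde X$ is either binary, or unordered and uniform. If there are $k$ strata, then*
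$$\alpha=\Pr(\chi_d^2\le d),\qquad d=k(c_r-1).$$

Because $\gamma^2<0.467$, the inequality $\alpha>1/2$ fails in every design of OLR's type containing two independent irrelevant regressors. It holds in case (iii), since the median of a chi-square variable lies below its mean. We do not decide whether it holds for every distribution of a single independent irrelevant regressor.

### 3.2. The Distribution of the Estimator

Let $\bar Y(x)$ be the sample mean in cell $x$, and put
$$Z_n=\sqrt n(\bar Y-g),\qquad \Theta_n=\big(Z_n,\ \hat t,\ \hat\mu,\ \sqrt n(\hat g-g)\big).$$

**THEOREM 3.3.** *Let Assumptions 1 and 3 hold.*

*(i) The sequence $\Theta_n$ is tight. In any subsequential limit $(Z,T,M,G)$, almost surely, $(T,M)$ minimizes $Q(\cdot,\cdot;Z)$ and $G=H_MZ+B_MT$. The vector $G$ is constant on strata with probability exactly $\alpha$, and it is not Gaussian.*

*(ii) If $r_2=1$, these relations determine $(M,G)$ from $Z$ almost surely, so $(\hat\mu,\sqrt n(\hat g-g))$ converges in distribution.*

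*(iii) For any $r_2$, if $\mathrm EY^4<\infty$ and $\hat\lambda$ is the lexicographically first minimizer, then $\Theta_n$ converges in distribution.*

Part (iii) does not assert that $Q$ has a unique minimizer. Uniqueness can fail, for example when two irrelevant regressors coincide.

## 4. COMPARISON WITH PUBLISHED MONTE CARLO SIMULATIONS

We compare our limits with the simulations reported by OLR, taking their binary regressors to be independent.

### 4.1. Smoothing Parameters

In DGP 2 of their Section 4.3 there are four strata and one irrelevant binary regressor. Theorem 3.2(iii) gives $\alpha=1-3e^{-2}\approx0.594$. They report a frequency of about 60%.

Their Section 4.2 has two fair binary regressors and $Y=X_1+u$, with $u\sim N(0,1)$. Here $\alpha=1-e^{-1}\approx0.632$. On the event $\hat\lambda_2=1$, Theorem 2.1 applies with $a_1=2$ and $\|b_1\|^2=1$. Since $\alpha>1/2$, the median of $n\hat\lambda_1$ tends to 2.

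OLR also merge the two regressors into a single four-valued one. Then $a_1=12$ and $\|b_1\|^2=4$, so $n\hat\lambda\to3$ in probability. Table 1 shows close agreement with both limits.

**TABLE 1.** Median smoothing parameters from Table 2 of OLR, multiplied by $n$

| | $n=25$ | $n=50$ | $n=75$ | $n=100$ | Limit |
|---|---|---|---|---|---|
| Two regressors, $\hat\lambda_1$ | 1.90 | 1.95 | 1.95 | 2.00 | 2 |
| Merged regressor, $\hat\lambda$ | 2.93 | 2.90 | 3.00 | 3.00 | 3 |

### 4.2. The Studentized Estimator

Keep the two-regressor design and put $\tau=(1-\mu)/(1+\mu)$. By (2) and (B.2) below,
$$Q(t,\mu;Z)=t^2+(1-\tau)^2S+4\tau+\pi(1),\qquad S=\xi_1^2+\xi_2^2.$$
Here $\xi_1,\xi_2$ are the standardized contrasts of $Z$ within the two strata. The minimizer has $t=0$ and $\tau=(1-2/S)_+$.

For a cell $x$ in the first stratum, let $\xi_0$ be the standardized mean of $Z$ in that stratum. With a suitable sign for $\xi_1$, we have $G(x)=\sqrt2(\xi_0+\tau\xi_1)$, and the three $\xi$'s are independent standard normals.

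The variance $\Sigma(x)$ in OLR's Theorem 3.2, evaluated at the selected smoothing parameter, is $2(1+\tau^2)$. Their bias correction is $O_p(n^{-1})$ because the design is balanced. Their statistic therefore converges in distribution to $(\xi_0+\tau\xi_1)/\sqrt{1+\tau^2}$. Its second moment is
$$\mathrm E\,\frac{1+\tau^2S/2}{1+\tau^2}>1,$$
since $\tau>0$ exactly when $S>2$. The limit is thus not standard normal.

## NOTES

1. Some such condition is necessary. If $\tilde X$ duplicates a scalar $\bar X$, then CV depends only on $\lambda_1\lambda_2$. For unordered regressors, OLR's hypotheses imply our Assumption 3. Indeed, independence gives (a) and (c). If (b) failed for some $s$, a vector whose only nonzero entry is $\lambda_s$ would violate their Assumption 3. We do add the requirement $\sigma^2(x)>0$.

## APPENDIX A: Proof of Theorem 2.1—The Relevant Regressor Case

**A.1. Preliminaries.** The lemmas in this appendix hold under Assumptions 1 and 3 with $r_2\ge0$. When $r_2=0$, Assumption 3 reduces to Assumption 2, $H_\mu=I$, and $B_\mu t=\sum_st_sb_s$.

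Let $\hat p(x)$ be the sample frequency of cell $x$, and let $\hat\sigma^2(x)$ be the average of $\{Y_i-\bar Y(x)\}^2$ over that cell. The law of large numbers and the central limit theorem give
$$\hat p-p=O_p(n^{-1/2}),\qquad \omega_n:=(n^{-1/2},\hat p,\hat\sigma^2,Z_n)\xrightarrow{d}(0,p,\sigma^2,Z).$$
Put
$$\hat w_\lambda(x)=\sum_y\hat p(y)L_\lambda(x,y),\qquad \hat H_\lambda f(x)=\hat w_\lambda(x)^{-1}\sum_y\hat p(y)L_\lambda(x,y)f(y).$$
Then $\hat g_\lambda=\hat H_\lambda\bar Y$ and $\hat p\le\hat w_\lambda\le1$.

We use the Dirichlet form identity familiar from reversible Markov chains. Take any positive weights $p$ with sum at most one, and any symmetric kernel $L$ with values in $[0,1]$ and unit diagonal. Form $w$, $H$, and the inner product from them as above. Symmetrizing in $x$ and $y$ gives
$$\langle wh,(I-H)f\rangle=\tfrac12\sum_{x,y}p(x)p(y)L(x,y)\{h(x)-h(y)\}\{f(x)-f(y)\}.\tag{A.1}$$
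Taking $h=f$, and using $w\le1$ and the Cauchy–Schwarz inequality, we obtain for every pair $x,y$
$$\|f\|\,\|(I-H)f\|\ge p(x)p(y)L(x,y)\{f(x)-f(y)\}^2.\tag{A.2}$$

**A.2. Proofs.**

**Proof of Theorem 2.1.** The assertions about $\Lambda$ follow from Lemma A.3(a) and $a_s>0$. Since $H_\mu=I$, Lemma A.3(c) gives $n\hat\lambda=O_p(1)$.

Uniformly over bounded $v\ge0$, and in probability,
$$n(\hat H_{v/n}-I)\bar Y\to\sum_sv_sb_s,\qquad n\{\hat w_{v/n}(x)-\hat p(x)\}\to\sum_sv_s\sum_{y\sim_sx}p(y).$$
With $\rho=w/(w-n^{-1})$, the derivative of $w\mapsto\rho(1+\rho)/w$ tends to $-2/w^2$, uniformly for $w$ bounded away from zero. Formula (A.3) below therefore yields
$$n\{CV(v/n)-CV(0)\}\to\Big\|\sum_sv_sb_s\Big\|^2-2a'v$$
in probability, uniformly on bounded sets. Together with the tightness of $n\hat\lambda$, this proves the theorem. ∎

**LEMMA A.1.** *With $\rho_\lambda=\hat w_\lambda/(\hat w_\lambda-n^{-1})$, we have $CV(\lambda)=n\sum_x\hat p\hat\sigma^2+C_n(\lambda)$, where*
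$$C_n(\lambda)=n\sum_x\hat p\,\rho_\lambda^2\,\{(I-\hat H_\lambda)\bar Y\}^2+\sum_x\rho_\lambda(1+\rho_\lambda)\frac{\hat\sigma^2\hat p}{\hat w_\lambda}.\tag{A.3}$$

**Proof.** Let $X_i=x$. Deleting observation $i$ subtracts $Y_i$ from the numerator of $\hat g_\lambda(x)$ and one from its denominator $n\hat w_\lambda(x)$. Hence
$$Y_i-\hat g_{\lambda,-i}(x)=\rho_\lambda(x)\{Y_i-\hat g_\lambda(x)\}.$$
The squares sum over the cell to $n\hat p\rho_\lambda^2\{\hat\sigma^2+(\bar Y-\hat g_\lambda)^2\}$. Now use $\rho_\lambda^2-1=\rho_\lambda(1+\rho_\lambda)/(n\hat w_\lambda)$. ∎

**LEMMA A.2.** *There are rational functions $\mathcal G$ and $\mathcal Q$, not depending on $n$, such that for $\lambda=(t/\sqrt n,\mu)$,*
$$\sqrt n(\hat g_\lambda-g)=\mathcal G(t,\mu;\omega_n),\qquad C_n(\lambda)=\mathcal Q(t,\mu;\omega_n).$$
*They are smooth near every point with $t\ge0$, $\mu\in[0,1]^{r_2}$, and $\omega=(0,p,v,z)$. At such a point,*
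$$\mathcal G=H_\mu z+B_\mu t,\qquad \mathcal Q=\|z-\mathcal G\|^2+2\sum_xvp/w_\mu.$$
*In particular, $\mathcal Q(t,\mu;0,p,\sigma^2,z)=Q(t,\mu;z)$.*

**Proof.** With $\epsilon=n^{-1/2}$,
$$\sqrt n(\hat g_\lambda-g)(x)=\hat H_\lambda Z_n(x)+\frac1{\hat w_\lambda(x)}\sum_{y:\bar y\ne\bar x}\hat p(y)\,\epsilon^{-1}L_{(\epsilon t,\mu)}(x,y)\{g(y)-g(x)\}.$$
For $\bar y\ne\bar x$, the factor $\epsilon^{-1}L_{(\epsilon t,\mu)}(x,y)$ is a polynomial in $(\epsilon,t,\mu)$. At $\epsilon=0$ it equals $t_s\prod_j\mu_j^{d_j(x,y)}$ if $\bar y\sim_s\bar x$, and it vanishes if there is no such $s$. This proves the claim for $\mathcal G$.

For $\mathcal Q$, substitute $\sqrt n(I-\hat H_\lambda)\bar Y=Z_n-\mathcal G$ in (A.3). The only denominators are $\hat w_\lambda$ and $\hat w_\lambda-\epsilon^2$. At the points in question both equal $w_\mu\ge p>0$. ∎

**LEMMA A.3.** *There is $c>0$ such that:*

*(a) $\|B_\mu t\|\ge c|t|$ for all $t\ge0$ and all $\mu$;*

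*(b) $\hat t=O_p(1)$;*

*(c) $c^2|\hat t|^2\le2\langle(I-H_{\hat\mu})Z_n,B_{\hat\mu}\hat t\rangle+O_p(n^{-1/2})|\hat t|$.*

**Proof.** Apply (A.2) with $f=g$ to the pairs in Assumption 3(b), for which $L_\lambda(x,y)=\lambda_s$. For some $c>0$, all $\lambda$, and all probability vectors $\hat p$ near $p$, this gives
$$\|(I-\hat H_\lambda)g\|\ge c\sum_{s\le r_1}\lambda_s.\tag{A.4}$$
To obtain (a), put $\hat p=p$ and $\lambda=(\epsilon t,\mu)$, divide by $\epsilon$, and let $\epsilon\downarrow0$.

Since $1\le\rho_\lambda\le2$, we have $C_n(\hat\lambda)\le C_n(0)\le6\sum_x\hat\sigma^2(x)$. Thus $\sqrt n(I-\hat H_{\hat\lambda})\bar Y=O_p(1)$. Also $(I-\hat H_{\hat\lambda})Z_n=O_p(1)$, because $\hat H_\lambda$ takes weighted averages. Subtracting and using (A.4) proves (b).

For (c), let $F(t,\mu;\omega)=\mathcal Q(t,\mu;\omega)-\mathcal Q(0,\mu;\omega)$. This function is smooth and vanishes at $t=0$, so its derivatives in $\omega$ are locally $O(|t|)$. By (b) and $\hat p-p=O_p(n^{-1/2})$,
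$$0\ge F(\hat t,\hat\mu;\omega_n)=F(\hat t,\hat\mu;0,p,\hat\sigma^2,Z_n)+O_p(n^{-1/2})|\hat t|.$$
By Lemma A.2, the first term on the right is $\|B_{\hat\mu}\hat t\|^2-2\langle(I-H_{\hat\mu})Z_n,B_{\hat\mu}\hat t\rangle$. Now apply (a). ∎

## APPENDIX B: Proofs of Theorems 3.1–3.3—The Irrelevant Regressor Case

**B.1. Preliminaries.** Let $\bar p$ be the probability function of $\bar X$, and put $q(x)=p(x)/\bar p(\bar x)$. The operator $H_\iota$ is the orthogonal projection onto functions that are constant on strata. Given $z$, write
$$e=(I-H_\iota)z,\qquad \ell_s(\mu,z)=\langle b_{s,\mu},(I-H_\mu)z\rangle.$$
By Lemma A.3(a), minimizers of $Q(\cdot,\cdot;z)$ exist and remain bounded when $z$ is bounded.

We use two sets of published results.

*Gaussian quadratic forms.* If $\xi_l$ are finitely many independent standard normals, $\theta_l\ge0$, and $\sum_l\theta_l=1$, then
$$\Pr\Big(\sum_l\theta_l\xi_l^2\le1\Big)\le\gamma.\tag{B.1}$$
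Roosta-Khorasani, Székely, and Ascher (2015, Theorem 2 of the arXiv version) give $\Pr(\sum_l\theta_l\xi_l^2<x)\le\Pr(\xi_1^2<x)$ for $x<1$, and (B.1) follows by continuity. See also Székely and Bakirov (2003).

*Semialgebraic geometry* (van den Dries, 1998, Chs. 2–4). Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic map on an open set is continuous outside a semialgebraic set of lower dimension, and its graph has the dimension of its domain. For nonempty semialgebraic $A$, $\dim(\bar A\setminus A)<\dim A$. If $A\subset\mathbb R^D\times\mathbb R^{D'}$ has dimension at most $D$, its fibers over $\mathbb R^D$ are finite outside a set of dimension less than $D$. For an earlier use of semialgebraic geometry in asymptotic statistics, see Drton (2009).

**B.2. Proofs.**

**Proof of Theorem 3.1.** (i) The first assertion is Lemma A.3(b). When $\hat\mu=\iota$, the vector $(\hat\lambda_s)_{s\le r_1}$ minimizes CV for the regression of $Y$ on $\bar X$ alone. Theorem 2.1 applies to that regression and gives the second assertion.

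(ii) Every subsequence has a further subsequence along which $(\omega_n,\hat t,\hat\mu)$ converges in distribution. By Skorokhod's representation we may take the convergence to be almost sure, with $(\hat t,\hat\mu)\to(T,M)$. The minimizing property is a relation among these variables, so the representation preserves it. Lemma A.2 then shows that $(T,M)$ minimizes $Q(\cdot,\cdot;Z)$.

Suppose $Z\notin\mathcal R$. Then $M\ne\iota$ by Lemma B.1(a), so $\hat\mu\ne\iota$ eventually.

Suppose $Z\in\mathcal R$. Outside a null set, Lemma B.2 gives $\pi(M)=\pi(\iota)$. Hence $(T,M)=(0,\iota)$ by Lemma B.1(a). Minimality and Lemma B.1(b) give $U_j(Z)\le m_j$ for every $j$. The inequalities are almost surely strict, because $U_j-m_j$ is a nonzero polynomial. By Lemma A.2, $\partial\mathcal Q/\partial\mu_j$ is eventually negative at $(\hat t,\hat\mu;\omega_n)$. This forces $\hat\mu_j=1$.

Thus $\mathbf 1(\hat\mu=\iota)\to\mathbf 1(Z\in\mathcal R)$ almost surely along the subsequence. Since the first subsequence was arbitrary, $\Pr(\hat\mu=\iota)\to\alpha$.

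To see that $\alpha>0$, let $z_l\to0$. Minimizers $(t_l,\mu_l)$ of $Q(\cdot,\cdot;z_l)$ converge to $(0,\iota)$, the unique minimizer at $z=0$. Their derivatives in $\mu_j$ tend to $-2m_j<0$. So eventually $\mu_l=\iota$, which implies $z_l\in\mathcal R$. Hence $\mathcal R$ contains a neighborhood of zero. Finally, $\mathcal R$ misses the nonempty open set $\{U_j>m_j\}$, so $\alpha<1$.

(iii) In a balanced design, Lemma B.3 shows that the inner product in Lemma A.3(c) vanishes. Hence $\hat t=O_p(n^{-1/2})$.

Otherwise take $z^*$ from Lemma B.4. By continuity there are $\eta>0$ and a neighborhood $O$ of $z^*$ such that, for $z\in O$, every minimizer of $Q(\cdot,\cdot;z)$ has $|t|>\eta$. Every subsequential limit therefore satisfies $\Pr(|T|>\eta)\ge\Pr(Z\in O)>0$. The portmanteau theorem completes the proof. ∎

**Proof of Theorem 3.2.** In a stratum where a single unordered regressor varies, direct substitution gives
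$$(I-H_\mu)z=(1-\tau_\mu)e,\qquad \frac p{w_\mu}=q+(1-q)\tau_\mu,\qquad \tau_\mu=\frac{(1-\mu)q}{\mu+(1-\mu)q}.\tag{B.2}$$

(i) Use the notation of Lemma B.1. For any functions $\psi,\psi'$ on $\mathcal D$,
$$\operatorname{cov}(\langle Z,\psi\rangle,\langle Z,\psi'\rangle)=\mathrm E\{\sigma^2(X)\psi(X)\psi'(X)\}.$$
Since $\sigma^2$ is constant on strata,
$$\mathrm EU_j(Z)=\sum_{\bar x}\sigma^2(\bar x)\sum_l\operatorname{var}\{\phi_{jl}(X)\mid\bar X=\bar x\}=m_j.$$
Diagonalizing $U_j$ and applying (B.1) gives $\Pr\{U_j(Z)\le m_j\}\le\gamma$.

For the $m$ regressors in the statement, the covariance formula shows that the vectors $(\langle Z,\psi_{jl\bar x}\rangle)_{l,\bar x}$ are uncorrelated across $j$. Being jointly Gaussian, they are mutually independent. Since $\mathcal R\subset\bigcap_j\{U_j\le m_j\}$, we obtain $\alpha\le\gamma^m$.

For equality, let $\bar X$ be unordered and uniform on $\{0,\dots,m+1\}$, with $g(\bar x)=\bar x$ and $\sigma^2=1$. Number the irrelevant regressors $1,\dots,m$ and take them to be unordered. Let $\tilde X_j$ be uniform on $\{1,2\}$ when $\bar X=j$, and zero otherwise. These regressors are independent given $\bar X$. Assumption 3 holds, with strata $0$ and $m+1$ supplying part (b).

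Exchanging the labels 1 and 2 of any $\tilde X_j$ leaves the design unchanged. Hence $B_\mu t$ is constant on strata. Put $\tau_j=(1-\mu_j)/(1+\mu_j)$. By (B.2),
$$Q(t,\mu;Z)-Q(0,\iota;Z)=\|B_\mu t\|^2+\sum_{j=1}^m\{\tau_j^2\xi_j^2+2\tau_j(1-\xi_j^2)\},$$
where $\xi_j^2=\|e\,\mathbf 1(\bar x=j)\|^2$ are independent $\chi_1^2$ variables. The right side is nonnegative for all $(t,\mu)$ exactly when every $\xi_j^2\le1$. So $\alpha=\gamma^m$.

(ii) Label the cells $(i,j)\in\{0,1,2\}^2$, with $i$ the stratum. For small $h>0$, let
$$\bar p=(h^2,\ h^6,\ 1-h^2-h^6),\qquad q(1,0)=h^3,$$
and let $q(i,j)=h^8$ in the other five off-diagonal cells. The diagonal cells receive the remaining conditional probability.

Take $\mu=\theta h^2$ with $\theta\in\{1/2,2\}$, and let $h\to0$. Then $w_\mu(i,i)\sim\bar p(i)$, and $w_\mu(i,j)\sim\theta h^2\bar p(i)$ for $j\ne i$. Also
$$b_{1,\mu}(i,j)=\sum_{i'}(i'-i)\,w_\mu(i',j)\big/w_\mu(i,j).$$
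In cells $(1,0)$, $(1,1)$, and $(1,2)$ the numerators are $(\theta-1+o(1))h^2$, $O(h^2)$, and $O(1)$, respectively. In the other strata they are $O(1)$. Consequently
$$(\sqrt p\,b_{1,\mu})(1,0)\sim(1-\theta^{-1})h^{-3/2},$$
while the other eight coordinates of $\sqrt p\,b_{1,\mu}$ are $O(h^{-1})$. Thus $\sqrt p\,b_{1,\mu}/\|b_{1,\mu}\|$ tends to the unit vector at $(1,0)$ when $\theta=2$, and to its negative when $\theta=1/2$.

Write $Z=\xi/\sqrt p$ for a fixed standard normal vector $\xi$. Then
$$(\sqrt p\,e)(x)=\xi(x)-\sqrt{q(x)}\sum_{y:\bar y=\bar x}\sqrt{q(y)}\,\xi(y).$$
This tends to $\xi(x)$ off the diagonal and to zero on it. Since $0\le\tau_\mu\le1$, with $\tau_\mu=O(h)$ off the diagonal, (B.2) shows that $\sqrt p\,(I-H_\mu)Z$ has the same limit. It also shows that $\pi(\mu)-\pi(1)\to0$.

For any $f$ and $b\ne0$, we have $\min_{t\ge0}\|f-tb\|^2=\|f\|^2-\langle f,b/\|b\|\rangle_+^2$. Choosing $\theta$ according to the sign of $\xi(1,0)$ gives
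$$\min_{t\ge0}Q(t,\theta h^2;Z)-Q(0,1;Z)\to-\xi(1,0)^2<0\quad\text{almost surely}.$$
By bounded convergence, $\alpha\to0$.

(iii) Independence makes $B_\mu t$ constant on strata. Moreover $(I-H_\iota)(\tau_\mu e)=\vartheta e$, where
$$\vartheta=\frac1{c_r-1}\sum_{\tilde x}\{1-q(\tilde x)\}\tau_\mu(\tilde x)\ge0.$$
In the uniform case this holds because $\tau_\mu$ is constant. In the binary case it follows because, in each stratum, $e$ is proportional to $(q(1),-q(0))$.

Applying the projection $I-H_\iota$ to the residual in (2) cannot increase its norm. Therefore (B.2) gives
$$Q(t,\mu;z)-Q(0,1;z)\ge\{(1-\vartheta)^2-1\}\|e\|^2+2\sigma^2d\,\vartheta\ge2\vartheta(\sigma^2d-\|e\|^2).$$
So $\|e\|^2\le\sigma^2d$ implies $z\in\mathcal R$.

Conversely, $z\in\mathcal R$ implies $U_r(z)\le m_r=\mathrm EU_r(Z)$. Here $U_r=\sum_xpqe^2$, which equals $\|e\|^2/c_r$ in the uniform case and $2q(0)q(1)\|e\|^2$ in the binary case. For $z=Z$ we have $\|e\|^2/\sigma^2\sim\chi_d^2$. The condition $U_r\le m_r$ is thus $\|e\|^2\le\sigma^2d$, and the formula follows. ∎

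**Proof of Theorem 3.3.** (i) Tightness and the two relations follow from Lemmas A.2 and A.3 and the subsequence argument in the proof of Theorem 3.1(ii). That argument also gives $G=H_\iota Z$ almost surely on $\{Z\in\mathcal R\}$.

Conversely, if $G$ is constant on strata, then
$$Q(T,M;Z)=\|Z-G\|^2+\pi(M)\ge\|Z-H_\iota Z\|^2+\pi(\iota),$$
so $Z\in\mathcal R$. Hence $G$ is constant on strata with probability $\alpha\in(0,1)$. A Gaussian vector lies in a given linear subspace with probability zero or one, so $G$ is not Gaussian.

(ii) Here $\pi$ is strictly decreasing, so Lemma B.2 determines $M$ from $Z$. Then $B_MT$ is the unique projection of $(I-H_M)Z$ onto the closed convex cone $\{B_Mt:t\ge0\}$. All subsequential limits of $(\hat\mu,\sqrt n(\hat g-g))$ therefore have the same law.

(iii) Let $W_i$ have coordinates $u_i^l\,\mathbf 1(X_i=x)$, for $l=0,1,2$ and $x\in\mathcal D$. Put $V_n=n^{-1/2}\sum_i(W_i-\mathrm EW_i)$. Almost surely $V_n$ lies in the range of $\operatorname{var}(W_i)$, which we identify with $\mathbb R^D$. It converges in distribution to a Gaussian vector with a density on that space.

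The statistics $\hat p$, $\bar Y$, and $\hat\sigma^2$ are rational functions of $\epsilon=n^{-1/2}$ and $V_n$. Where $\min_x\hat p(x)\ge2\epsilon^2$, formula (A.3) is rational in $(\lambda,\epsilon,V_n)$ and continuous in $\lambda$. Its lexicographically first minimizer is therefore a semialgebraic function of $(\epsilon,V_n)$. Hence, with probability tending to one,
$$\Theta_n/(1+|\Theta_n|)=\Phi(n^{-1/2},V_n),$$
for a bounded semialgebraic map $\Phi$ on $(0,1)\times\mathbb R^D$, set to zero outside that region.

By Lemma B.5 and the extended continuous mapping theorem, the right side converges in distribution. Since $\Theta_n$ is tight, the limit lies in the open unit ball almost surely. On that ball the transformation has a continuous inverse, which proves the claim. ∎

It remains to prove Lemmas B.1–B.5. For $j>r_1$ and $0\le l<c_j$, let $\phi_{jl}(x)=\mathbf 1(x_j=l)$ for an unordered regressor, and $\phi_{jl}(x)=\sqrt2\,\mathbf 1(x_j\le l)$ for an ordered one. Let $\psi_{jl\bar x}$ equal $(I-H_\iota)\phi_{jl}$ on stratum $\bar x$ and zero elsewhere. Define
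$$U_j(z)=\sum_{\bar x,l}\frac{\langle z,\psi_{jl\bar x}\rangle^2}{\bar p(\bar x)},\qquad m_j=\sum_{x,y:\bar x=\bar y}\sigma^2(x)q(x)q(y)d_j(x,y).$$

**LEMMA B.1.** *(a) We have $Q(t,\iota;z)=Q(0,\iota;z)+\|B_\iota t\|^2$, and $\pi(\mu)>\pi(\iota)$ for $\mu\ne\iota$. If $r_2=1$, then $\pi$ is strictly decreasing.*

*(b) For $j>r_1$, the form $U_j$ is nonzero, $m_j>0$, and*
$$\frac{\partial Q}{\partial\mu_j}(0,\iota;z)=2\{U_j(z)-m_j\}.$$

**Proof.** The function $B_\iota t$ is constant on strata, hence orthogonal to $e$. This gives the first identity.

Each $w_\mu(x)$ is nondecreasing in $\mu$. By Assumption 3(c), for each $j$ some stratum contains cells $x,y$ with $d_j(x,y)>0$. For such an $x$, we have $w_\mu(x)<w_\iota(x)$ whenever $\mu_j<1$, and $w_\mu(x)$ is strictly increasing if $r_2=1$. This proves (a). The same pair of cells shows that $U_j\ne0$ and $m_j>0$.

At $\mu=\iota$, differentiation gives $\partial\pi/\partial\mu_j=-2m_j$ and
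$$\frac{\partial(H_\mu z)(x)}{\partial\mu_j}=\sum_{y:\bar y=\bar x}q(y)d_j(x,y)e(y).$$
The derivative of $\|(I-H_\mu)z\|^2$ is therefore $-2\sum_{\bar x=\bar y}p(x)q(y)d_j(x,y)e(x)e(y)$. Substitute
$$d_j(x,y)=\tfrac12\sum_l\{\phi_{jl}(x)-\phi_{jl}(y)\}^2.$$
Since $e$ has mean zero in each stratum, only the cross products survive. They sum to $2U_j(z)$. ∎

The next lemma replaces almost sure uniqueness of the minimizer, for which see Cox (2020), by a weaker property that always holds here.

**LEMMA B.2.** *For Lebesgue almost every $z$, all minimizers $(t,\mu)$ of $Q(\cdot,\cdot;z)$ have the same value of $\pi(\mu)$.*

**Proof.** Let $\delta(\mu,z)=\min_{t\ge0}\|(I-H_\mu)z-B_\mu t\|^2$. This is positively homogeneous of degree two in $z$. For fixed $z$ and $c>0$,
$$\varphi(c):=\min_{t,\mu}Q(t,\mu;\sqrt c\,z)=\min_\mu\{c\,\delta(\mu,z)+\pi(\mu)\}.$$
The function $\varphi$ is concave, so it is differentiable outside a countable set. Each minimizer at $c$ gives a supporting line of $\varphi$ with intercept $\pi(\mu)$. At a point of differentiability that line is unique.

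The exceptional set therefore meets each ray from the origin in a countable set. It is Borel, being the union over $l\ge1$ of the closed sets on which two minimizers have penalties differing by at least $1/l$. Integration in polar coordinates shows that it is null. ∎

**LEMMA B.3.** *A design with full support is balanced if and only if $\ell_s\equiv0$ for all $s\le r_1$.*

**Proof.** Put
$$h_{s,\mu}=b_{s,\mu}/w_\mu=K_\mu\beta_s/(K_\mu p)^2.$$
By (A.1), $\ell_s(\mu,\cdot)=0$ if $h_{s,\mu}$ is constant on strata. This is the case in a balanced design, because an unordered kernel has equal row sums.

Conversely, suppose that every $\ell_s$ vanishes. Taking $z=h_{s,\mu}$ and using (A.1) shows that $h_{s,\mu}$ is constant on strata when all $\mu_j>0$. By continuity this holds for all $\mu$.

Fix $s$ and a stratum on which $\beta_s\not\equiv0$. At least one such stratum exists, by Lemma A.3(a). Setting $\mu=0$ gives $\beta_s=Cp^2$ on that stratum, with $C\ne0$.

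Now let only $\mu_j=v$ be nonzero. Consider a line of cells in direction $j$ within the stratum, with probabilities $p_0,\dots,p_{c_j-1}$. The rational function
$$R_i(v)=\frac{\sum_lp_l^2\,v^{d_j(i,l)}}{\big(\sum_lp_l\,v^{d_j(i,l)}\big)^2}$$
must be the same for all $i$.

If the regressor is ordered, then $c_j\ge3$. As $v\to\infty$, $R_0$ has exact order $v^{-(c_j-1)}$ and $R_1$ has exact order $v^{-(c_j-2)}$. This is a contradiction, so the regressor is unordered.

The numerator of $R_i$ then has degree one, and the denominator has a double root. So $R_i$ has exactly one pole, at $-p_i/\sum_{l\ne i}p_l$. Equality of the poles forces equality of the $p_i$. As the line and its direction were arbitrary, $p$ is constant on the stratum, and so is $\beta_s=Cp^2$. ∎

**LEMMA B.4.** *If a design with full support is not balanced, there is $z^*$ such that*
$$\min_{t,\mu}Q(t,\mu;z^*)<\min_\mu Q(0,\mu;z^*).$$

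**Proof.** By Lemma B.3 and linearity, there are $s$ and a function $\zeta$ supported on one stratum such that $\ell_s(\cdot,\zeta)\not\equiv0$. This function of $\mu$ is rational and analytic at zero. Let $P$ be the first nonzero homogeneous term of its Taylor series. Choose $\nu\in(0,\infty)^{r_2}$ with $P(\nu)\ne0$.

We use a second stratum, which exists by Assumption 3(b), to steer the minimizing $\mu$ in the direction $\nu$. As $\mu\to0$,
$$I-H_\mu=\sum_j\mu_jD_j+O(|\mu|^2),\qquad \pi(\mu)=\pi(0)-2\sum_ja_j\mu_j+O(|\mu|^2).$$
Here the sums run over $j>r_1$, the constants $a_j>0$ are given by (1), and
$$D_jf(x)=p(x)^{-1}\sum_{y\sim_jx}p(y)\{f(x)-f(y)\}.$$

Let $f_j(x)=x_j$ on the second stratum and zero elsewhere. Then $D_if_j=0$ for $i\ne j$. The functions $D_jf_j$ are linearly independent. Indeed, if $\sum_j\theta_jD_jf_j=0$, then $F=\sum_j\theta_jf_j$ satisfies $\sum_jD_jF=0$. At a point where $F$ is largest on the stratum, all its neighbors in the stratum must then have the same value. This forces every $\theta_j$ to vanish.

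Let $\Gamma$ be the positive definite Gram matrix of the $D_jf_j$. The function
$$\tfrac12\theta'\Gamma\theta-\sum_ja_j\nu_j\log\theta_j$$
attains its minimum on $(0,\infty)^{r_2}$, at a point where $\theta_j(\Gamma\theta)_j=a_j\nu_j$. Put $f=\sum_j(\theta_j/\nu_j)f_j$. The strictly convex quadratic
$$J(v)=\Big\|\sum_jv_jD_jf\Big\|^2-2\sum_ja_jv_j$$
then has zero gradient at $\nu$. So $\nu$ is its unique minimizer.

Because $f$ and $\zeta$ are supported on different strata, all four choices of sign give
$$Q(0,\mu;\pm Nf\pm\zeta)=N^2\|(I-H_\mu)f\|^2+\|(I-H_\mu)\zeta\|^2+\pi(\mu).$$
Let $\mu^{(N)}$ minimize this expression. By (A.2), $\|(I-H_\mu)f\|\ge c'|\mu|$ for some $c'>0$. Comparing with $\mu=0$, and using that $\pi$ is Lipschitz, shows that $N^2\mu^{(N)}$ is bounded. As $N\to\infty$,
$$N^2\{Q(0,v/N^2;\pm Nf\pm\zeta)-\pi(0)\}\to J(v)$$
uniformly on bounded sets. Hence $N^2\mu^{(N)}\to\nu$. Since $P(\nu)\ne0$, it follows that $\ell_s(\mu^{(N)},\zeta)\ne0$ for large $N$.

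Fix such an $N$, and choose the signs in $z^*=\pm Nf\pm\zeta$ so that $\ell_s(\mu^{(N)},z^*)>0$. Then
$$\frac{\partial Q}{\partial t_s}(0,\mu^{(N)};z^*)=-2\ell_s(\mu^{(N)},z^*)<0.$$
A small increase in $t_s$ takes $Q$ below $\min_\mu Q(0,\mu;z^*)$. ∎

**LEMMA B.5.** *Let $\Phi$ be a bounded semialgebraic map on $(0,1)\times\mathbb R^D$. For Lebesgue almost every $v$, $\Phi(\epsilon,v')$ has a limit as $(\epsilon,v')\to(0,v)$.*

**Proof.** The map is continuous outside a semialgebraic set $A\subset(0,1)\times\mathbb R^D$ of dimension at most $D$. The set of $v$ with $(0,v)\in\bar A$ has dimension less than $D$, because such points belong to $\bar A\setminus A$.

The graph of $\Phi$ has dimension $D+1$. So the part of its closure lying in $\{\epsilon=0\}$ has dimension at most $D$. The fiber $F_v$ of that part over $v$ is therefore finite outside a set of dimension less than $D$.

Take $v$ outside these two null sets. For small $\delta$, the map $\Phi$ is continuous on the connected set $O_\delta=(0,\delta)\times\{v':|v'-v|<\delta\}$. Thus
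$$F_v=\bigcap_{\delta>0}\overline{\Phi(O_\delta)}$$
is a decreasing intersection of nonempty compact connected sets, and so is nonempty and connected. Being finite, it is a single point, which is the required limit. ∎
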